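\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PDA}{P_{\mathrm{DA}}}
\newcommand{\PCG}{P_{\mathrm{CG}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary proof of the mixing time bounds\\
for Gibbs samplers in probit regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ascolani and Zanella bounded the Kullback--Leibler mixing times of the
data-augmentation and collapsed Gibbs samplers for Bayesian probit regression,
for every design matrix and every vector of responses. We give a short,
self-contained proof of their theorem. Both bounds come from one integral
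inequality, proved by a change of variable on the real line, H\"older's
inequality and induction on the dimension. No multivariate transport map,
logarithmic Sobolev inequality or approximation of the target is needed. The
argument gives the original rate for the collapsed sampler, and the square of
the original contraction factor for data augmentation.
\end{abstract}

\section{Introduction}

\subsection{The model}

Fix a design matrix $X\in\R^{n\times p}$, a prior mean $m\in\R^p$ and a positive
definite prior precision $Q_0$. In latent variable form, the Bayesian probit
model is
\[
\beta\sim N(m,Q_0^{-1}),\qquad z\mid\beta\sim N(X\beta,I_n),\qquad
y_i=\mathbf 1(z_i>0),\quad i=1,\dots,n.
\]
Up to a null set, observing $y\in\{0,1\}^n$ amounts to learning that $z$ lies in
the open orthant $O=\{z:(2y_i-1)z_i>0\text{ for all }i\}$. The posterior and its
$z$-marginal therefore have densities
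\begin{align}
\pi(z,\beta)&\propto N(\beta\mid m,Q_0^{-1})\,N(z\mid X\beta,I_n)\,
\mathbf 1(z\in O),\label{eq:joint}\\
\pi_1(z)&\propto N(z\mid Xm,I_n+M)\,\mathbf 1(z\in O),
\qquad M=XQ_0^{-1}X^T.\label{eq:marginal}
\end{align}
Each is a Gaussian restricted to a \emph{box}, by which we mean a product of
non-empty, possibly unbounded, open intervals.

\subsection{The algorithms}

\subsubsection{Data Augmentation (DA)}
Let $P_z$ be the kernel that redraws $z$ from $\pi(z\mid\beta)$, and $P_\beta$
the one that redraws $\beta$ from $\pi(\beta\mid z)$. An iteration of the
sampler of \citet{AC93} performs these two half-steps in turn, so that
$\mu\PDA=(\mu P_z)P_\beta$.

\subsubsection{Collapsed Gibbs (CG)}
Let $P_i$ redraw $z_i$ from $\pi_1(z_i\mid z_{-i})$. The collapsed sampler has
kernel $\PCG=n^{-1}\sum_{i=1}^nP_i$ and target $\pi_1$. It is the random scan
form of an algorithm of \citet{HH06}.

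\section{Main results}

\subsection{KL-mixing times}

Write $\KL(\mu,\nu)=\int\log(\mathrm d\mu/\mathrm d\nu)\dd\mu$, with value
$+\infty$ unless $\mu\ll\nu$. For a kernel $P$ with target $\nu$, set
\[
\tmix(\epsilon,\mu,P)=\inf\{t\ge1:\KL(\mu P^t,\nu)\le\epsilon\}.
\]
We use three textbook properties of $\KL$. It is convex, it does not increase on
passing to marginals, and it satisfies the Donsker--Varadhan formula
\begin{equation}\label{eq:DV}
\KL(\mu,\nu)=\sup_{\varphi}\big\{\mu(\varphi)-\log\nu(e^{\varphi})\big\}.
\end{equation}
Here $\mu,\nu$ are probability measures on a Euclidean space, $\varphi$ ranges
over bounded continuous functions, and $\mu(\varphi)=\int\varphi\dd\mu$
\citep[Lemma 1.4.3]{DE97}.

\subsection{Mixing time bounds}

The bounds involve the quantities
\[
\lambda=\lambda_{\max}(M),\qquad \rho=\frac{\lambda}{1+\lambda},\qquad
\kappa=\frac{1+\lambda_{\max}(M)}{1+\lambda_{\min}(M)}.
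\]

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $\R^n\times\R^p$ with
$\KL(\mu,\pi)<\infty$, and let $\mu_1$ be its $z$-marginal. For every integer
$t\ge1$,
\begin{align}
\KL(\mu\PDA^t,\pi)&\le\rho^{2t-1}\,\KL(\mu,\pi),\label{eq:DA}\\
\KL(\mu_1\PCG^t,\pi_1)&\le\Big(1-\frac1{n\kappa}\Big)^t\,\KL(\mu_1,\pi_1).
\label{eq:CG}
\end{align}
Consequently, if $0<\epsilon<\KL(\mu,\pi)$ and $L=\log(\KL(\mu,\pi)/\epsilon)$,
then
\begin{equation}\label{eq:mix}
\tmix(\epsilon,\mu,\PDA)\le\lceil(1+\lambda)L\rceil,\qquad
\tmix(\epsilon,\mu_1,\PCG^n)\le\lceil\kappa L\rceil .
\end{equation}
\end{theorem}
\begin{proof}
Appendix \ref{app:main} derives this from the result of Section
\ref{sec:theory}.
\end{proof}

The cases left out are trivial: the bounds are vacuous if $\KL(\mu,\pi)=\infty$,
and both mixing times equal $1$ if $\epsilon\ge\KL(\mu,\pi)$.

\begin{remark}\label{rmk:rounding}
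Theorem 1 of \citet{AZ26} gives the bounds $(2+\lambda)L$ and $\kappa L$, with
the rounding to a positive integer left implicit. Thus \eqref{eq:mix} contains
their theorem. Appendix \ref{app:rounding} shows that the first of their bounds
holds without rounding as soon as it is at least $2$, whereas rounding cannot be
omitted from the second, however large $L$ is.
\end{remark}

\begin{remark}
The finer estimates of \citet{AZ26} are recovered too. Inequality \eqref{eq:CG}
is their one-step contraction, and Remark \ref{rmk:refined} gives their refined
value of $\kappa$. For $\PDA$ their proof yields the factor $\rho^{t-1}$ in
place of the $\rho^{2t-1}$ in \eqref{eq:DA}.
\end{remark}

\subsubsection{Proof technique}

Take two points $x$ and $x+v$ of a box, and move one block of $x$ part of the
way towards $x+v$. The new point is still in the box, and a test function that
ignores that block has not changed. Averaged over the blocks, the change in the
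Gaussian potential is given by a second-order expansion. This yields a pointwise
inequality between tilted densities. Lemma \ref{lem:PL} integrates it, and
\eqref{eq:DV} turns the result into entropy contraction. The starting
distribution appears only in that last step, so its regularity plays no role.
The two samplers correspond to $n$ blocks and to two blocks.

\subsection{Related literature}

Convergence of $\PDA$ was studied through drift and minorization by
\citet{RH07}, through Wasserstein contraction by \citet{QH22}, and through
conductance by \citet{LZ24}. The proof of \citet{AZ26} imports its main
inequality from \citet[Theorem 3.1]{ALZ24}, where it is obtained by following
the entropy along partial Knothe--Rosenblatt transports between $\mu$ and $\pi$.
To apply it, they approximate the constraint $z\in O$ by convex penalties and
pass to the limit. For $\PDA$ they also reparametrize the model and compare the
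sampler with a marginal chain.

The work of \citet{ALZ24} is the closest to ours. Theorem \ref{thm:box} below is
a weighted version of their inequality, and the comparison between moving one
block and moving all blocks, used in \eqref{eq:energy}, is their idea. Weights
and block-dependent steps appear in \citet{P26}, who also works with
Knothe--Rosenblatt maps. Our contribution is the proof by test functions, which
removes the multivariate map, its Jacobian, the entropy computations along it
and the approximation arguments.

A second route is due to \citet[Proposition 3 and Appendix C.1]{KSTZ26}, who
recover mixing bounds for probit regression from functional inequalities for
mixtures. Arguments of this type combine a logarithmic Sobolev inequality for a
strongly log-concave mixing law with a uniform covariance bound for the
components. They reach single-site samplers through an auxiliary Gaussian
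variable and tensorization; see \citet{BB19} and \citet{GMP26} for spin systems.
None of these ingredients is used here. For comparison, one of the shortest ways
to that logarithmic Sobolev inequality is to deduce it from the
Pr\'ekopa--Leindler inequality \citep{BL00}. Our only lemma takes no longer to
prove than the Pr\'ekopa--Leindler inequality itself.

That lemma is a simple member of a known family of Pr\'ekopa--Leindler
inequalities with several functions on each side \citep{CM17,LCCV18}. We prove
it by adapting the classical quantile argument presented in \citet{G02}.
Applying such an inequality to tilted densities and then dualizing is the method
of \citet{M91} and \citet{BL00}.

\section{General theory for Gibbs samplers on a box}\label{sec:theory}

\subsection{An integral inequality}

Call a function on a box \emph{regular} if it is continuous, strictly positive,
and bounded above by $Ae^{-\alpha|x|^2}$ for some $A,\alpha>0$. Fixing some
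coordinates preserves regularity. So does integrating some out, by dominated
convergence.

\begin{lemma}\label{lem:PL}
Let $w_1,\dots,w_k>0$ sum to one. Let $\Theta_1,\dots,\Theta_k$ be diagonal
matrices with entries in $[0,1]$ such that $\sum_iw_i\Theta_i=\theta I_d$ for a
scalar $\theta$. If $f,g,h_1,\dots,h_k$ are regular on a box $C\subseteq\R^d$
and
\begin{equation}\label{eq:pointwise}
f(x)^{1-\theta}g(x+v)^{\theta}\le\prod_{i=1}^kh_i(x+\Theta_iv)^{w_i}
\qquad\text{whenever }x,\,x+v\in C,
\end{equation}
then
\[
\Big(\int_Cf\Big)^{1-\theta}\Big(\int_Cg\Big)^{\theta}
\le\prod_{i=1}^k\Big(\int_Ch_i\Big)^{w_i}.
\]
\end{lemma}
\begin{proof}
The points $x+\Theta_iv$ lie in $C$ because $C$ is a box.

Suppose first that $d=1$, so the $\Theta_i$ are numbers. Let $a,b:(0,1)\to C$ be
the quantile functions of the probability densities proportional to $f$ and $g$.
They are continuously differentiable, with $f(a)\,a'=\int_Cf$ and
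$g(b)\,b'=\int_Cg$. Each $c_i=(1-\Theta_i)a+\Theta_ib$ is an increasing map into
$C$. The arithmetic--geometric mean inequality gives
$c_i'\ge(a')^{1-\Theta_i}(b')^{\Theta_i}$, and hence
$\prod_i(c_i')^{w_i}\ge(a')^{1-\theta}(b')^{\theta}$. Using this together with
\eqref{eq:pointwise}, then H\"older's inequality, and then the substitutions
$x=c_i(u)$, we get
\begin{align*}
\Big(\int_Cf\Big)^{1-\theta}\Big(\int_Cg\Big)^{\theta}
&=\int_0^1\big(f(a)\,a'\big)^{1-\theta}\big(g(b)\,b'\big)^{\theta}\dd u
\le\int_0^1\prod_i\big(h_i(c_i)\,c_i'\big)^{w_i}\dd u\\
&\le\prod_i\Big(\int_0^1h_i(c_i)\,c_i'\dd u\Big)^{w_i}
\le\prod_i\Big(\int_Ch_i\Big)^{w_i}.
\end{align*}

For $d>1$, fix the last $d-1$ coordinates of $x$ and $v$. Since the $\Theta_i$
are diagonal, this fixes the last $d-1$ arguments of every function in
\eqref{eq:pointwise}, and what remains is the one-dimensional hypothesis in the
first coordinate. By the case $d=1$, the functions obtained from $f,g,h_i$ by
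integrating out the first coordinate satisfy \eqref{eq:pointwise} in dimension
$d-1$, with the first row and column of each $\Theta_i$ deleted. Induction and
Fubini's theorem finish the proof.
\end{proof}

\subsection{Entropy contraction}

In this subsection $\pi$ is any probability density of the form
$e^{-U}\mathbf 1_C$, where $C\subseteq\R^d$ is a box and $U$ is a quadratic
polynomial with positive definite Hessian $Q$. Split the coordinates into $k$
blocks. Let $E_i$ be the diagonal matrix projecting onto block $i$, let $x_{-i}$
denote the coordinates outside it, and let $P_i$ redraw block $i$ from its
conditional law under $\pi$. For $\mu\ll\pi$, the density of $\mu P_i$ with
respect to $\pi$ is the ratio of the marginal densities of $x_{-i}$. Therefore
\begin{equation}\label{eq:update}
\KL(\mu P_i,\pi)=\KL(\mu_{-i},\pi_{-i})\le\KL(\mu,\pi).
\end{equation}

\begin{theorem}\label{thm:box}
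Suppose that $\kappa_1,\dots,\kappa_k\ge1$ satisfy
\begin{equation}\label{eq:condition}
\sum_{i=1}^k\kappa_i^{-1}E_iQE_i\preceq Q,
\end{equation}
and let $K=\sum_i\kappa_i$. Then every $\mu$ with $\KL(\mu,\pi)<\infty$
satisfies
\[
\sum_{i=1}^k\kappa_i\,\KL(\mu P_i,\pi)\le(K-1)\,\KL(\mu,\pi).
\]
\end{theorem}
\begin{proof}
The left side vanishes if $k=1$, so let $k\ge2$. Put $\theta=1/K<1$,
$w_i=\kappa_i/K$ and $\Theta_i=E_i/\kappa_i$, so that
$\sum_iw_i\Theta_i=\theta I_d$. Expanding the quadratic $U$ around $x$ and using
\eqref{eq:condition},
\begin{equation}\label{eq:energy}
\begin{aligned}
\sum_iw_iU(x+\Theta_iv)
&=U(x)+\theta\Big(\nabla U(x)^Tv+\frac12\sum_i\kappa_i^{-1}v^TE_iQE_iv\Big)\\
&\le(1-\theta)U(x)+\theta U(x+v).
\end{aligned}
\end{equation}
For each $i$ take a bounded continuous function $\varphi_i$ of $x_{-i}$, and
define $\varphi$ by $(1-\theta)\varphi=\sum_iw_i\varphi_i$. Since
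$\varphi_i(x+\Theta_iv)=\varphi_i(x)$, inequality \eqref{eq:energy} says that
the regular functions
\[
f=e^{\varphi-U},\qquad g=e^{-U},\qquad h_i=e^{\varphi_i-U}
\]
satisfy \eqref{eq:pointwise}. Lemma \ref{lem:PL} gives
$(1-\theta)\log\pi(e^\varphi)\le\sum_iw_i\log\pi(e^{\varphi_i})$. Hence, by
\eqref{eq:DV},
\[
\sum_iw_i\big\{\mu(\varphi_i)-\log\pi(e^{\varphi_i})\big\}
\le(1-\theta)\big\{\mu(\varphi)-\log\pi(e^{\varphi})\big\}
\le(1-\theta)\,\KL(\mu,\pi).
\]
By \eqref{eq:DV} and \eqref{eq:update}, the supremum of the left side over
$\varphi_1,\dots,\varphi_k$ is $\sum_iw_i\KL(\mu P_i,\pi)$. Multiplying by $K$
gives the claim.
\end{proof}

\section{Discussion}

The responses enter the argument only through the box $O$. Theorem
\ref{thm:main} therefore holds for any observation scheme that confines each
$z_i$ to an interval, such as the cumulative probit model also treated by
\citet{AZ26}.

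Gaussianity enters Theorem \ref{thm:box} only through \eqref{eq:energy} and the
regularity of $e^{-U}$. Suppose instead that $U$ is differentiable and that the
remainder $R(x,v)=U(x+v)-U(x)-\nabla U(x)^Tv$ satisfies
\[
R(x,E_iv)\le\frac{\ell_i}{2}|E_iv|^2\quad\text{for all }i,\qquad
R(x,v)\ge\sum_i\frac{\ell_i}{2\kappa_i}|E_iv|^2,
\]
for some constants $\ell_i>0$. Then $e^{-U}$ is regular, and
$\sum_iw_iR(x,\Theta_iv)\le\theta R(x,v)$, which is the inequality in
\eqref{eq:energy}. The same proof thus covers strongly log-concave targets that
are smooth in each block, as in \citet{ALZ24}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of \eqref{eq:DA}]
Apply Theorem \ref{thm:box} to \eqref{eq:joint}, with box $O\times\R^p$ and
blocks $z$ and $\beta$. Writing $S=Q_0+X^TX$, the quadratic form of the Hessian
is $|z|^2-2z^TX\beta+\beta^TS\beta$. Since $\|XQ_0^{-1/2}\|^2=\lambda$, we have
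$|X\beta|^2\le\lambda\,\beta^TQ_0\beta$, or equivalently
$|X\beta|^2\le\rho\,\beta^TS\beta$. For any $r_1,r_2\in(0,1)$ with
$r_1r_2\ge\rho$, it follows that
\[
2z^TX\beta\le r_1|z|^2+r_1^{-1}|X\beta|^2\le r_1|z|^2+r_2\,\beta^TS\beta .
\]
This is \eqref{eq:condition} with $\kappa_i=1/(1-r_i)$. Thus, whenever
$\KL(\nu,\pi)<\infty$,
\[
\kappa_1\KL(\nu P_z,\pi)+\kappa_2\KL(\nu P_\beta,\pi)
\le(\kappa_1+\kappa_2-1)\,\KL(\nu,\pi).
\]
If $\nu P_z=\nu$, the terms in $\kappa_1$ cancel and leave
$\KL(\nu P_\beta,\pi)\le r_2\KL(\nu,\pi)$. Every $r_2\in(\rho,1)$ is allowed, by
taking $r_1$ close to $1$, so $\KL(\nu P_\beta,\pi)\le\rho\,\KL(\nu,\pi)$. In
the same way, $\nu P_\beta=\nu$ implies $\KL(\nu P_z,\pi)\le\rho\,\KL(\nu,\pi)$.

Now $t$ iterations of $\PDA$ consist of $2t$ alternating half-steps. The first
does not increase the divergence, by \eqref{eq:update}. Since $P_z^2=P_z$ and
$P_\beta^2=P_\beta$, each of the other $2t-1$ starts from a law that is
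invariant under the preceding half-step, and so contracts the divergence by the
factor $\rho$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:CG}]
Apply Theorem \ref{thm:box} to \eqref{eq:marginal}, with box $O$ and $n$ blocks
of size one. Here $Q=(I_n+M)^{-1}$ has condition number $\kappa$, so its
diagonal part $D$ satisfies $D\preceq\lambda_{\max}(Q)I_n\preceq\kappa Q$. This
is \eqref{eq:condition} with every $\kappa_i$ equal to $\kappa$. By convexity of
$\KL$,
\[
\KL(\mu_1\PCG,\pi_1)\le\frac1n\sum_{i=1}^n\KL(\mu_1P_i,\pi_1)
\le\Big(1-\frac1{n\kappa}\Big)\KL(\mu_1,\pi_1),
\]
and \eqref{eq:CG} follows by iteration.
\end{proof}

\begin{proof}[Proof of \eqref{eq:mix}]
Use $\rho^{2t-1}\le\rho^t\le e^{-t/(1+\lambda)}$ in \eqref{eq:DA}. In
\eqref{eq:CG}, use $(1-1/(n\kappa))^{nt}\le e^{-t/\kappa}$ and
$\KL(\mu_1,\pi_1)\le\KL(\mu,\pi)$.
\end{proof}

\begin{remark}\label{rmk:refined}
The proof of \eqref{eq:CG} needs only $D\preceq\kappa Q$. Hence $\kappa$ may be
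replaced by the smallest constant with this property,
$\lambda_{\max}(D^{1/2}(I_n+M)D^{1/2})$. This is the refined constant in the
appendix of \citet{AZ26}.
\end{remark}

\section{Proof of the claims in Remark \ref{rmk:rounding}}\label{app:rounding}

Suppose that $T=(2+\lambda)L\ge2$ and let $t=\lfloor T\rfloor$. Then
$2t-1\ge t+1>T$, so $\rho^{2t-1}\le e^{-T/(1+\lambda)}\le e^{-L}$. By
\eqref{eq:DA}, $\tmix(\epsilon,\mu,\PDA)\le t\le(2+\lambda)L$.

For the collapsed sampler, fix a non-integer $L>1$ and let $t=\lfloor L\rfloor$.
Take $X=0$, so that $\kappa=1$, and take $n$ so large that
$q=(1-1/n)^{nt}>e^{-L}$. Let $\mu$ be $\pi$ conditioned on an event
$\{z_1\in B\}$ of probability $\delta$. Then $\KL(\mu,\pi)=\log(1/\delta)$, and
we set $\epsilon=e^{-L}\log(1/\delta)$. With probability $q$, none of the first
$nt$ updates touches $z_1$, so the event has probability at least $q$ under
$\mu_1\PCG^{nt}$. Comparing the two laws of its indicator gives
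\[
\KL(\mu_1\PCG^{nt},\pi_1)\ge q\log(1/\delta)-\log2,
\]
which exceeds $\epsilon$ for small $\delta$. The divergence is non-increasing in
time, so $\tmix(\epsilon,\mu_1,\PCG^n)\ge t+1=\lceil\kappa L\rceil>\kappa L$.
In particular, the second bound in \eqref{eq:mix} is attained.

\end{document}
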